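\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{enumitem}

\newcommand{\UP}{\blacktriangle}
\newcommand{\DOWN}{\blacktriangledown}
\newcommand{\Up}{\vartriangle}
\newcommand{\Down}{\triangledown}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\DM}{\mathrm{DM(RS)}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Cl}{\mathcal{F}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cl}{cl}
\newcommand{\imp}[2]{\smallskip\noindent$\mathrm{(#1)}\Rightarrow\mathrm{(#2)}$:}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\setlist[enumerate]{label={\rm (\roman*)}, topsep=2pt, itemsep=1pt}
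\numberwithin{equation}{section}

\begin{document}

\title[Stone and Kleene algebras of rough sets]{Stone and Kleene algebras of rough sets without assuming complete distributivity or spatiality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
J\"arvinen and Radeleczki proved that the completion DM(RS) of the rough sets of a reflexive relation is a completely distributive and spatial regular double Stone algebra exactly when the relation is a clinker equivalence. We show that complete distributivity and spatiality are automatic here, that the completion may be replaced by the ordered set RS itself, and that the characterisation extends to all binary relations. We also determine, for every binary relation, when DM(RS) is a regular pseudocomplemented Kleene algebra, a Stone algebra, or a G\"odel algebra. The first two cases include lattices that are not completely distributive. The passage to RS rests on a criterion for a distributive completion to coincide with RS. It shows that for a reflexive relation, distributivity alone forces RS to be a complete lattice. For non-reflexive relations this can fail.
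\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Regular double Stone algebras are the algebras of three-valued logic that arise in classical rough set theory. This paper determines all binary relations whose rough sets form such an algebra, and studies the same question for three wider classes of algebras.

In the theory of Z.~Pawlak \cite{Pawlak}, subsets of a universe $U$ are approximated by means of an equivalence. The definitions make sense for any binary relation $R$ on $U$; see \cite{YaoLin}. Writing $R(x):=\{y\mid (x,y)\in R\}$, the \emph{lower} and \emph{upper approximations} of $X\subseteq U$ are
\[
X^\DOWN:=\{x\in U\mid R(x)\subseteq X\}\quad\text{and}\quad
X^\UP:=\{x\in U\mid R(x)\cap X\neq\emptyset\}.
\]
The pairs $(X^\DOWN,X^\UP)$ are the \emph{rough sets}. With inclusion in both coordinates they form an ordered set $\RS$.

For an equivalence, $\RS$ is a complete Stone lattice by J.~Pomyka{\l}a and J.A.~Pomyka{\l}a \cite{Pomykala}, a regular double Stone algebra by S.D.~Comer \cite{Comer}, and a product of two- and three-element chains by M.~Gehrke and E.~Walker \cite{GW}. J.~J\"arvinen, S.~Radeleczki and L.~Veres \cite{JRV} proved that $\RS$ is a complete and completely distributive lattice for every quasiorder. The same holds for tolerances induced by irredundant coverings \cite{JR14}, which give regular pseudocomplemented Kleene algebras \cite{JR18}. In general $\RS$ is not a lattice. Its Dedekind--MacNeille completion $\DM$ was described by D.~Umadevi \cite{Umadevi}, and the reflexive relations for which $\DM$ is completely distributive and spatial were found in \cite{JR25}. Here \emph{spatial} means that the completely join-irreducible elements are join-dense.

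Our starting point is the recent work \cite{JR26} of J\"arvinen and Radeleczki. They call a reflexive relation a \emph{clinker equivalence} if the sets $\{x\}^\UP$ form an irredundant covering of $U$. For a reflexive $R$ such that $\DM$ is completely distributive and spatial, they prove that $\DM$ is
\begin{enumerate}[label={\rm (\alph*)}]
\item a regular pseudocomplemented Kleene algebra if and only if the upper approximations form an atomic Boolean lattice \cite[Theorem~4.3]{JR26};
\item a Stone algebra if and only if a condition (St1), recalled in Section~\ref{sec:Stone}, holds \cite[Theorem~5.5]{JR26};
\item a regular double Stone algebra if and only if $R$ is a clinker equivalence \cite[Theorem~6.3 and Proposition~6.9]{JR26}.
\end{enumerate}
They also show that the conditions in (a) and (c) imply complete distributivity and spatiality. These results do not say what happens outside that class of lattices, or whether the algebras obtained consist of actual rough sets. We answer both questions.

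Theorem~\ref{thm:main} states that for an arbitrary binary relation, $\DM$ is a regular double Stone algebra if and only if $\RS$ is one, and if and only if the nonempty sets $\{x\}^\UP$ cover their union irredundantly. The rough sets of $R$ can then be identified with those of an equivalence. Theorems~\ref{thm:regular} and~\ref{thm:Stone} extend (a) and (b) to arbitrary relations, with no assumption on $\DM$. There the answers change: atomicity has to be dropped from (a), and further conditions have to be added to (b). Theorem~\ref{thm:Goedel} characterises the relations for which $\DM$ is a G\"odel algebra, and it exhibits (c) as the case $n=3$ of a result on $n$-valued algebras.

The step from $\DM$ to $\RS$ is made in Section~\ref{sec:distributive}. We prove that if $R$ is reflexive and $\DM$ is distributive, then $\RS=\DM$ (Theorem~\ref{thm:reflexive}). This contains the completeness of $\RS$ for equivalences, quasiorders and tolerances induced by irredundant coverings, and it uses no infinite distributive law. For an arbitrary relation with a distributive completion, the equality holds exactly when a certain topological space is resolvable in the sense of E.~Hewitt \cite{Hewitt} (Theorem~\ref{thm:criterion}). The axiom of choice is assumed throughout.

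\section{Rough approximations and rough sets}\label{sec:rough}

Unless stated otherwise, $R$ is an arbitrary binary relation on $U$. Its inverse is $\breve R$, and $X^\Down$ and $X^\Up$ are the approximations of $X$ with respect to $\breve R$. Thus $\{x\}^\UP=\breve R(x)$ and $X^\Up=\bigcup_{w\in X}R(w)$. We write $\wp(U)^\UP:=\{X^\UP\mid X\subseteq U\}$, and similarly for the other three operators. Both $({}^\Up,{}^\DOWN)$ and $({}^\UP,{}^\Down)$ are Galois connections, and $X^{c\DOWN}=X^{\UP c}$, where $X^c:=U\setminus X$.

It will be convenient to use topological language. Put
\[
V:=U^\Up,\qquad \Op:=\wp(U)^\Up,\qquad \Cl:=\{V\setminus G\mid G\in\Op\}.
\]
If $R$ is reflexive, then $V=U$. We call the members of $\Op$ \emph{open} and those of $\Cl$ \emph{closed}. So the open sets are the unions of sets $R(w)$. They form a generalised topology in the sense of \'A.~Cs\'asz\'ar \cite{Csaszar}; the intersection of two open sets need \emph{not} be open. For $X\subseteq V$, the greatest open subset and the least closed superset of $X$ are
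\[
\inter X=X^{\DOWN\Up}\quad\text{and}\quad \cl X=V\cap X^{\UP\Down}.
\]
A point of $V$ lies in $\cl X$ exactly when each open set containing it meets $X$. We abbreviate $\cl\{x\}$ to $\cl x$. For $x,y\in V$,
\begin{equation}\label{eq:special}
y\in\cl x\iff \{y\}^\UP\subseteq\{x\}^\UP.
\end{equation}
A point $x$ is \emph{isolated} if $\{x\}$ is open, and $I$ denotes the set of isolated points.

In the complete lattice $\Op$, joins are unions and meets are interiors of intersections. The lattice $\Cl$ is dually isomorphic to it. By the Galois connections, the maps
\[
\wp(U)^\DOWN\to\Op,\ A\mapsto A^\Up,\qquad\text{and}\qquad
\wp(U)^\UP\to\Cl,\ B\mapsto V\setminus B^{c\Up}=V\cap B^\Down,
\]
are order-isomorphisms. For $X\subseteq V$ they send $(X^\DOWN,X^\UP)$ to
\[
\rho(X):=(\inter X,\cl X).
\]
Since any $X\subseteq U$ has the same approximations as $X\cap V$, we identify $\RS$ with $\{\rho(X)\mid X\subseteq V\}$. For topological spaces such pairs were studied by A.~Wiweger \cite{Wiweger}.

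The next proposition is Umadevi's description \cite{Umadevi} in this notation. We include a short proof.

\begin{proposition}\label{prop:DM}
The completion of $\RS$ is
\[
\DM=\{(G,F)\in\Op\times\Cl\mid G\subseteq F\text{ and }G\cap I=F\cap I\}.
\]
It is a complete sublattice of $\Op\times\Cl$. The map ${\sim}(G,F):=(V\setminus F,V\setminus G)$ is an order-reversing involution of both $\DM$ and $\RS$.
\end{proposition}

\begin{proof}
The sets $\inter X$, $X$ and $\cl X$ contain the same isolated points. Hence the displayed set includes $\RS$ and is closed under the joins $(\bigcup G_i,\cl\bigcup F_i)$ of $\Op\times\Cl$. It is closed under $\sim$, and so under meets as well. Each of its elements $(G,F)$ is the join of $\rho(G)=(G,\cl G)$ and the pairs $\rho(\{x\})=(\emptyset,\cl x)$ with $x\in F\setminus G$. Thus $\RS$ is join-dense in it. As ${\sim}\rho(X)=\rho(V\setminus X)$, it is also meet-dense. These two properties characterise the Dedekind--MacNeille completion \cite[Chapter~7]{DP}.
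\end{proof}

From now on, \emph{$L$ stands for $\DM$, or for $\RS$ provided that $\RS$ is a lattice}. The embedding in the completion preserves existing joins and meets, so in both cases $L$ is a sublattice of $\Op\times\Cl$. It projects onto $\Cl$, because $\rho(F)=(\inter F,F)$ for closed $F$. Consequently (cf.\ \cite[Proposition~2.4]{JR25}),
\begin{equation}\label{eq:distr}
L\text{ is distributive}\iff\wp(U)^\UP\text{ is distributive}.
\end{equation}

A \emph{Kleene algebra} is a bounded distributive lattice with an order-reversing involution $\sim$ such that $a\wedge{\sim}a\leq b\vee{\sim}b$ for all $a,b$. In $L$, the first coordinate of $a\wedge{\sim}a$ is $\emptyset$ and the second coordinate of $b\vee{\sim}b$ is $V$. So $L$ is a Kleene algebra whenever it is distributive.

\section{Distributivity}\label{sec:distributive}

In this section we decide when a distributive completion consists of rough sets only. If $\wp(U)^\UP$ is distributive, then so are $\Cl$ and $\Op$, and all open sets $K,G,H$ satisfy
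\begin{equation}\label{eq:D}
K\subseteq G\cup H\implies K=\inter(K\cap G)\cup\inter(K\cap H).
\end{equation}
We define
\[
T:=\{x\in V\mid (\cl x)\setminus\{x\}\text{ is closed}\}\quad\text{and}\quad
\Omega:=\inter(T\setminus I).
\]
The condition defining $T$ is the separation axiom $T_D$ of general topology, taken at a single point. Clearly $I\subseteq T$.

\begin{lemma}\label{lem:Omega}
Let $\wp(U)^\UP$ be distributive, and let $G$ and $H$ be open.
\begin{enumerate}
\item $G\cap H\cap T\subseteq\inter(G\cap H)$.
\item If $H\subseteq\Omega$, then $G\cap H$ is open.
\item Every nonempty open subset of $\Omega$ is infinite.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x\in G\cap H\cap T$, and put $F:=V\setminus G$ and $F':=V\setminus H$. If $x\notin\inter(G\cap H)$, then $\cl x\subseteq F\vee F'$ in $\Cl$. By distributivity, $\cl x$ is the join of $F\cap\cl x$ and $F'\cap\cl x$. This is impossible, since both lie in the closed set $(\cl x)\setminus\{x\}$.

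(ii) This follows from (i) and $\Omega\subseteq T$.

(iii) Otherwise $\Omega$ has a minimal nonempty open subset $K$. Let $x\in K$. By (ii), $K\setminus\cl x$ is open. It omits $x$, so it is empty. But then $\{x\}=K\setminus((\cl x)\setminus\{x\})$ is open by (ii), contrary to $x\notin I$.
\end{proof}

Thus, in the distributive case, the open subsets of $\Omega$ form a genuine topology. We say that a set $Y$ \emph{splits} $K$ if $K\cap Y$ and $K\setminus Y$ are both nonempty. The space $\Omega$ is \emph{resolvable} \cite{Hewitt} if some set splits all its nonempty open subsets. The empty space counts as resolvable.

The next lemma extends a splitting of $\Omega$ to the whole of $V\setminus I$. Its first step, selecting the least point of each open set, is the device by which D.T.~Soukup and L.~Soukup partition a base into a cover and a base \cite[Propositions~2.2 and~2.5]{Soukup}. In our situation the selected set may have interior points, and it has to be corrected there.

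\begin{lemma}\label{lem:split}
Let $\wp(U)^\UP$ be distributive and $\Omega$ resolvable. Then some $Y\subseteq V$ splits every nonempty open set disjoint from $I$.
\end{lemma}

\begin{proof}
Let $D\subseteq\Omega$ split all nonempty open subsets of $\Omega$. Fix a well-order $\preceq$ of $V$ and put
\[
Z:=\{\min K\mid \emptyset\neq K\in\Op\},\qquad H:=\inter Z.
\]
We first claim that
\begin{equation}\label{eq:min}
\min K\in T\quad\text{for every nonempty open }K\subseteq Z.
\end{equation}
Let $x=\min K$ and $y\in K\cap\cl x$. Since $y\in Z$, we have $y=\min K'$ for some open $K'$. From $y\in\cl x$ we get $x\in K'$. Hence $y\preceq x$, and so $y=x$. Therefore $(\cl x)\setminus\{x\}=(\cl x)\setminus K$, which is closed.

Now define
\[
Y:=\bigl(Z\setminus(H\cap T)\bigr)\cup(H\cap D).
\]
Note that $Y\subseteq Z$ and $Y\cap H\cap T\subseteq D$. Let $K$ be a nonempty open set disjoint from $I$.

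We show that $K$ meets $Y$. If $\min K\notin H\cap T$, then $\min K\in Y$. Otherwise $K':=\inter(K\cap H)$ is nonempty by Lemma~\ref{lem:Omega}(i). Any point of $K'\setminus T$ belongs to $Y$. If there is no such point, then $K'\subseteq T\setminus I$, whence $K'\subseteq\Omega$. In that case $K'$ meets $D$, and $K'\cap D\subseteq H\cap D\subseteq Y$.

Finally, suppose that $K\subseteq Y$. Then $K\subseteq Z$, and so $K\subseteq H$. By \eqref{eq:min}, $\min K\in Y\cap H\cap T\subseteq D\subseteq\Omega$. Hence $K\cap\Omega$ is nonempty, and it is open by Lemma~\ref{lem:Omega}(ii). But $K\cap\Omega\subseteq Y\cap H\cap T\subseteq D$, which contradicts the choice of $D$.
\end{proof}

\begin{theorem}\label{thm:criterion}
Let $R$ be a binary relation on $U$ such that $\wp(U)^\UP$ is distributive. The following are equivalent:
\begin{enumerate}
\item $\RS=\DM$;
\item $(I,V)\in\RS$;
\item $\Omega$ is resolvable.
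\end{enumerate}
\end{theorem}

\begin{proof}
Since $(I,V)\in\DM$, (i) implies (ii). If $\rho(X)=(I,V)$, then $X$ splits every nonempty open set disjoint from $I$. So (ii) implies (iii).

\imp{iii}{i} Take $Y$ from Lemma~\ref{lem:split}, and let $(G,F)\in\DM$. Put $M:=\inter F$, $N:=\inter(V\setminus G)$ and
\[
X:=G\cup\bigl((F\cap N)\setminus M\bigr)\cup(M\cap N\cap Y).
\]
Then $G\subseteq X\subseteq F$. The set $M\cap N$ lies in $F\setminus G$, so it is disjoint from $I$, and $X$ agrees with $Y$ on it. Hence $X$ splits every nonempty open subset of $M\cap N$.

Let $K\subseteq X$ be open. Then $K\subseteq M$ and $K\subseteq G\cup N$. The open set $\inter(K\cap N)$ lies in $M\cap N$ and in $X$, so it is empty. By \eqref{eq:D}, $K\subseteq G$. This proves $\inter X=G$.

Let $K$ be open and disjoint from $X$. Then $K\subseteq N$. Since $K$ avoids $(F\cap N)\setminus M$, we have $K\subseteq(V\setminus F)\cup M$. The open set $\inter(K\cap M)$ lies in $M\cap N$ and avoids $X$, so it is empty. By \eqref{eq:D}, $K\subseteq V\setminus F$. This proves $\cl X=F$. Thus $(G,F)=\rho(X)$.
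\end{proof}

To verify resolvability we use a classical counting argument going back to Hewitt \cite{Hewitt}. A \emph{$\pi$-base} of an open set $K$ is a family of nonempty open subsets of $K$ such that every nonempty open subset of $K$ includes one of them.

\begin{lemma}\label{lem:Hewitt}
Let $\wp(U)^\UP$ be distributive. If every nonempty open $K\subseteq\Omega$ has a $\pi$-base with at most $|K|$ members, then $\Omega$ is resolvable.
\end{lemma}

\begin{proof}
Call a nonempty open $K\subseteq\Omega$ \emph{uniform} if all its nonempty open subsets have cardinality $|K|$. By minimising cardinality, we find a uniform set inside each nonempty open subset of $\Omega$.

Let $K$ be uniform. By Lemma~\ref{lem:Omega}(iii), $\kappa:=|K|$ is infinite. List a $\pi$-base of $K$ as $(B_\alpha)_{\alpha<\kappa}$, allowing repetitions. Since $|B_\alpha|=\kappa$, we can recursively choose distinct points $a_\alpha,b_\alpha\in B_\alpha$ that differ from all earlier choices. Then $D_K:=\{a_\alpha\mid\alpha<\kappa\}$ splits every nonempty open subset of $K$.

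Take a maximal family $\mathcal H$ of pairwise disjoint uniform sets, and let $D:=\bigcup_{K\in\mathcal H}D_K$. By maximality, a nonempty open $G\subseteq\Omega$ meets some $K\in\mathcal H$. The set $G\cap K$ is open by Lemma~\ref{lem:Omega}(ii), so it is split by $D\cap K=D_K$. Hence $D$ splits $G$.
\end{proof}

\begin{theorem}\label{thm:reflexive}
Let $R$ be a binary relation on $U$, and assume that $R$ is reflexive or $U$ is at most countable. The following are equivalent:
\begin{enumerate}
\item $\RS$ is a distributive lattice;
\item $\DM$ is distributive;
\item $\wp(U)^\UP$ is distributive.
\end{enumerate}
If they hold, then $\RS=\DM$, and so $\RS$ is a complete Kleene algebra.
\end{theorem}

\begin{proof}
By \eqref{eq:distr}, it suffices to derive $\RS=\DM$ from (iii). Let $K\subseteq\Omega$ be nonempty and open. The nonempty sets $R(w)\subseteq K$ form a $\pi$-base of $K$. If $R$ is reflexive, then $R(w)\subseteq K$ implies $w\in K$, so there are at most $|K|$ of them. If $U$ is at most countable, the same bound holds because $K$ is infinite. Now apply Lemma~\ref{lem:Hewitt} and Theorem~\ref{thm:criterion}.
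\end{proof}

\begin{example}
(a) Distributivity cannot be weakened to modularity. Let $U=\mathbb Z_3$ and $R(x)=\{x,x+1\}$. The open sets are $\emptyset$, $U$ and the three two-element sets. So $\Op$ and $\Cl$ are isomorphic to $\mathbf M_3$, and $\DM$ is modular. For each $X\subseteq U$, either $X$ or $X^c$ is a nonempty open set. Hence $(\emptyset,U)\in\DM\setminus\RS$.

(b) Theorem~\ref{thm:reflexive} fails for general relations, even if all $R(x)$ are nonempty. Let $\mathcal U$ be a nonprincipal ultrafilter on $\mathbb N$, and let $U$ be the disjoint union of $\mathbb N$ and $\mathcal U$. Put $R(n)=\mathbb N$ for $n\in\mathbb N$ and $R(A)=A$ for $A\in\mathcal U$. Then $V=\mathbb N$, $I=\emptyset$, and $\Op=\mathcal U\cup\{\emptyset\}$ is distributive. For each $X\subseteq V$, either $X$ or $V\setminus X$ is a nonempty open set. Hence $(\emptyset,V)\in\DM\setminus\RS$.
\end{example}

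\section{Pseudocomplements}\label{sec:pseudo}

In a bounded lattice, the \emph{pseudocomplement} $a^*$ is the greatest element whose meet with $a$ is $0$. The \emph{dual pseudocomplement} $a^+$ is the least element whose join with $a$ is $1$. If both exist for all $a$, we have a \emph{double $p$-algebra}; distributivity is not part of this definition. In any pseudocomplemented lattice, $a\leq a^{**}$ and $a^{***}=a^*$. By the Glivenko--Frink theorem \cite{Frink}, the elements satisfying $a=a^{**}$ form a Boolean lattice under the induced order.

Our conditions will be expressed by one reflexive and symmetric relation on $V$:
\[
C:=\{(x,y)\in V\times V\mid \{z\}^\UP\subseteq\{x\}^\UP\cap\{y\}^\UP\text{ for some }z\in V\}.
\]
By \eqref{eq:special}, $(x,y)\in C$ means that $\cl x\cap\cl y\neq\emptyset$. The first condition says that the $C$-neighbourhoods are open:
\begin{equation}\tag{P}\label{eq:P}
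\text{For every $x\in V$, the set $C(x)$ is a union of sets $R(w)$.}
\end{equation}
For reflexive relations and $L=\DM$, the implication (ii)$\Rightarrow$(i) below, with the formula for $(G,F)^*$, is \cite[Proposition~3.1]{JR26}.

\begin{proposition}\label{prop:pseudo}
The following are equivalent:
\begin{enumerate}
\item $L$ is pseudocomplemented;
\item $\wp(U)^\UP$, or equivalently $\Cl$, is pseudocomplemented;
\item condition \eqref{eq:P} holds.
\end{enumerate}
In this case the pseudocomplement in $\Cl$ is
\begin{equation}\label{eq:star}
F^*=\{y\in V\mid F\cap\cl y=\emptyset\}=V\setminus\bigcup_{x\in F}C(x),
\end{equation}
and $L$ is a double $p$-algebra with $(G,F)^*=\rho(F^*)$ and $(G,F)^+={\sim}\rho((V\setminus G)^*)$.
\end{proposition}

\begin{proof}
The meet of $(G,F),(G',F')\in L$ is $(\emptyset,\emptyset)$ exactly when $F\cap F'=\emptyset$. If $F^*$ exists, this means $F'\subseteq F^*$, that is, $(G',F')\leq\rho(F^*)$. So (ii) gives (i) and the formula for $(G,F)^*$. The formula for $(G,F)^+$ follows from $a^+={\sim}(({\sim}a)^*)$. Conversely, if $F\in\Cl$ and $\rho(F)^*=(G',F')$, then $F\cap F'=\emptyset$, and $\rho(F'')\leq(G',F')$ for every closed $F''$ disjoint from $F$. Thus $F'=F^*$, and (i) implies (ii).

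For $F\in\Cl$, the union of all closed sets disjoint from $F$ is $F^\perp:=\{y\in V\mid F\cap\cl y=\emptyset\}$. Hence $F^*$ exists if and only if $F^\perp$ is closed, and then $F^*=F^\perp$. If $x\in F\cap\cl y$, then $y\in C(x)$. If $x\in F$ and $y\in C(x)$, then $\cl y$ meets $\cl x\subseteq F$. So $F^\perp=V\setminus\bigcup_{x\in F}C(x)$, and (iii) implies (ii). The converse follows from $(\cl x)^\perp=V\setminus C(x)$.
\end{proof}

\begin{example}\label{exa:cofinite}
Let $f\colon\mathbb N\to\mathbb N$ take every value infinitely often, and define a reflexive relation on $\mathbb N$ by $R(n)=\{f(n)\}\cup\{m\mid m\geq n\}$. The nonempty open sets are precisely the cofinite sets. Thus $\Op$ is distributive and $C$ is the identity relation, so \eqref{eq:P} fails. By Theorem~\ref{thm:reflexive}, $\RS$ is a complete Kleene algebra, but it is not pseudocomplemented.
\end{example}

\section{Regularity}\label{sec:regular}

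A double $p$-algebra is \emph{regular} \cite{Varlet} if
\begin{equation}\tag{M}\label{eq:M}
a^*=b^*\text{ and }a^+=b^+\text{ imply }a=b.
\end{equation}
The same term is applied to pseudocomplemented Kleene algebras. By Proposition~\ref{prop:pseudo}, two elements $(G,F)$ and $(G',F')$ of $L$ satisfy the premise of \eqref{eq:M} exactly when
\begin{equation}\label{eq:premise}
F^*=(F')^*\quad\text{and}\quad(V\setminus G)^*=(V\setminus G')^*.
\end{equation}

\begin{lemma}\label{lem:regular}
Let $L$ be a regular double $p$-algebra.
\begin{enumerate}
\item For every $x\in T$, the set $\{x\}$ is closed.
\item If $L$ is distributive, then $\Omega=\emptyset$ and $\RS=\DM$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that the closed set $F:=(\cl x)\setminus\{x\}$ is nonempty. Every open set meeting $F$ contains $x$, so $\rho(F)=(\emptyset,F)$. Also $\rho(\{x\})=(G,\cl x)$ with $G\subseteq\{x\}$. Every closed set containing $x$ includes $F$. Therefore a closed set meets $\cl x$ if and only if it meets $F$, and every nonempty closed set meets $V\setminus G$. This gives $(\cl x)^*=F^*$ and $(V\setminus G)^*=\emptyset=V^*$. By \eqref{eq:premise}, the distinct elements $\rho(F)$ and $\rho(\{x\})$ violate \eqref{eq:M}.

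(ii) Suppose that $x\in\Omega$. By (i), $C(x)\cap\Omega=\{x\}$. This set is open by \eqref{eq:P} and Lemma~\ref{lem:Omega}(ii), contrary to $x\notin I$. So $\Omega=\emptyset$, and Theorem~\ref{thm:criterion} applies.
\end{proof}

Our second condition is the converse of \eqref{eq:P}:
\begin{equation}\tag{Reg}\label{eq:Reg}
\text{For every $w\in U$, the set $R(w)$ is a union of sets $C(x)$.}
\end{equation}
Together, \eqref{eq:P} and \eqref{eq:Reg} say that $R$ and $C$ define the same open sets.

\begin{theorem}\label{thm:regular}
Let $R$ be a binary relation on $U$. The following are equivalent:
\begin{enumerate}
\item $\DM$ is a regular double $p$-algebra;
\item $\RS$ is a regular pseudocomplemented Kleene algebra;
\item $\wp(U)^\UP$ is a Boolean lattice;
\item conditions \eqref{eq:P} and \eqref{eq:Reg} hold.
\end{enumerate}
If they hold, then $\RS=\DM$.
\end{theorem}

\begin{proof}
$\mathrm{(i)}\Rightarrow\mathrm{(iii)}$: Let $F\in\Cl$. If $x\in I\setminus F$, then $\{x\}$ is closed by Lemma~\ref{lem:regular}(i), so $x\in F^*$ and $x\notin F^{**}$. Hence $F\cap I=F^{**}\cap I$. This set is open, so $(F\cap I,F)$ and $(F\cap I,F^{**})$ belong to $\DM$. They satisfy \eqref{eq:premise}, and therefore $F=F^{**}$. By the Glivenko--Frink theorem, $\Cl$ is Boolean.

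\imp{iii}{ii} The map $F\mapsto F^*$ is the Boolean complementation of $\Cl$, so it is injective. By \eqref{eq:premise}, $\DM$ is regular. It is distributive by \eqref{eq:distr}, hence a Kleene algebra. Lemma~\ref{lem:regular}(ii) gives $\RS=\DM$.

\imp{ii}{i} Apply Lemma~\ref{lem:regular}(ii) to $L=\RS$.

\imp{iii}{iv} Proposition~\ref{prop:pseudo} gives \eqref{eq:P}. Each closed set $V\setminus R(w)$ has the form $F^*$, and then $R(w)=\bigcup_{x\in F}C(x)$ by \eqref{eq:star}.

\imp{iv}{iii} By \eqref{eq:P}, $\Cl$ is pseudocomplemented. By \eqref{eq:Reg}, every $F\in\Cl$ is an intersection of sets $V\setminus C(x)=(\cl x)^*$. Since $F\subseteq(\cl x)^*$ implies $F^{**}\subseteq(\cl x)^*$, we get $F^{**}=F$. So $\Cl$ is Boolean.
\end{proof}

The Boolean lattice in (iii) may have no atoms, even for a tolerance on a countable set. Theorem~\ref{thm:regular} therefore covers reflexive relations that lie outside \cite[Theorem~4.3]{JR26}.

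\begin{example}\label{exa:words}
Let $U$ be the set of finite words over $\{0,1\}$, and let $(x,y)\in R$ if one of $x,y$ is a prefix of the other. If $x$ is a prefix of $y$, then $R(y)\subseteq R(x)$. If it is not, then one of the words $y$, $y0$, $y1$ lies in $R(y)\setminus R(x)$. By \eqref{eq:special}, $\cl x$ is the set of words with prefix $x$. It follows that $C=R$, so \eqref{eq:P} and \eqref{eq:Reg} hold. Thus $\RS$ is a complete regular pseudocomplemented Kleene algebra.

Since $\cl x$ properly includes $\cl(x0)$, the Boolean lattice $\Cl$ has no atoms. Completely distributive complete Boolean lattices are atomic \cite[Chapter~10]{DP}, and $\Cl$ is the image of $\RS$ under a complete homomorphism. So $\RS$ is not completely distributive.
\end{example}

\section{Stone algebra}\label{sec:Stone}

The \emph{Stone identity} is $a^*\vee a^{**}=1$. A distributive pseudocomplemented lattice satisfying it is a \emph{Stone algebra}. Our third condition is:
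\begin{equation}\tag{St}\label{eq:St}
\text{The relation $C$ is transitive.}
\end{equation}

\begin{theorem}\label{thm:Stone}
Let $R$ be a binary relation on $U$.
\begin{enumerate}
\item $L$ is pseudocomplemented and satisfies the Stone identity if and only if \eqref{eq:P} and \eqref{eq:St} hold.
\item $\DM$ is a Stone algebra if and only if $\wp(U)^\UP$ is distributive and \eqref{eq:P} and \eqref{eq:St} hold.
\item If $R$ is reflexive, then $\RS$ is a Stone algebra if and only if $\DM$ is one, and then $\RS=\DM$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Proposition~\ref{prop:pseudo}, we may assume \eqref{eq:P}. Then $(G,F)^*\vee(G,F)^{**}=\rho(F^*)\vee\rho(F^{**})$. So the Stone identity holds exactly when
\begin{equation}\label{eq:cover}
\inter(F^*)\cup\inter(F^{**})=V\quad\text{for all }F\in\Cl.
\end{equation}

Assume \eqref{eq:cover}, and let $(x,y),(y,z)\in C$. For $F:=\cl x$ we have $F^*=V\setminus C(x)$. Hence $y\notin F^*$, so $y\in F^{**}$ and $\cl y\subseteq F^{**}$. As $\cl z$ meets $\cl y$, it is not included in the closed set $F^*$. Thus $z\notin F^*$, that is, $(x,z)\in C$.

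Conversely, assume \eqref{eq:St}. Then $C$ is an equivalence on $V$ with open classes. By \eqref{eq:star}, each $F^*$ is a union of classes. A second application of \eqref{eq:star} gives $F^{**}=V\setminus F^*$. Both sets are open, so \eqref{eq:cover} holds.

Part (ii) follows from (i) and \eqref{eq:distr}, and part (iii) from Theorem~\ref{thm:reflexive}.
\end{proof}

\begin{remark}
For reflexive $R$, condition (St1) of \cite{JR26} says, in our notation, that $x,y\in\cl p$ implies $(x,y)\in C$. It is equivalent to \eqref{eq:St}. Indeed, $x,y\in\cl p$ gives $(x,p),(p,y)\in C$, so \eqref{eq:St} implies (St1). Conversely, let $a\in\cl x\cap\cl y$ and $b\in\cl y\cap\cl z$. By (St1), $\cl a$ meets $\cl b$, and so $\cl x$ meets $\cl z$. For a quasiorder, $C$ is the relational product $\breve R\circ R$, and \eqref{eq:St} is the criterion of \cite{JRV}.
\end{remark}

\begin{example}
(a) The relation of Example~\ref{exa:cofinite} is reflexive and satisfies (St1), and its rough sets form a distributive lattice that is not a Stone algebra. Thus \eqref{eq:P} cannot be omitted from Theorem~\ref{thm:Stone}.

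(b) Add a new point $e$ to the universe of Example~\ref{exa:words}. Let $R(e)$ be the whole new universe, and keep the other neighbourhoods. This adds a new least element to $\Cl$, which stays distributive but not completely distributive. Now $e\in\cl x$ for all $x$, so $C$ is the universal relation. Hence $\RS$ is a complete Stone algebra that is not completely distributive.
\end{example}

\section{Regular double Stone algebra}\label{sec:main}

A \emph{double Stone algebra} is a distributive double $p$-algebra satisfying the Stone identity and its dual $a^+\wedge a^{++}=0$. We have seen that neither regularity nor the Stone identity forces $\DM$ to be completely distributive. We now show that together they do.

A covering of a set is \emph{irredundant} if none of its members is included in the union of the other members. Let $\mathbf 2$ and $\mathbf 3$ be the chains with two and three elements, and let
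\[
E:=\{(x,y)\in V\times V\mid\{x\}^\UP=\{y\}^\UP\}.
\]
This is an equivalence on $V$, and every $R(w)$ is a union of $E$-classes.

\begin{theorem}\label{thm:main}
Let $R$ be a binary relation on $U$. The following are equivalent:
\begin{enumerate}
\item $\DM$ is a regular double $p$-algebra satisfying the Stone identity;
\item $\RS$ is a regular double Stone algebra;
\item $\RS\cong\mathbf 2^J\times\mathbf 3^K$ for some sets $J$ and $K$;
\item $\{\{x\}^\UP\mid x\in V\}$ is an irredundant covering of $U^\UP$;
\item every $E$-class has the form $R(w)$;
\item the open sets are exactly the unions of $E$-classes.
\end{enumerate}
If they hold, then $\RS=\DM$, and sending the $R$-rough set of $X\subseteq U$ to the $E$-rough set of $X\cap V$ is an isomorphism onto the rough set lattice of $E$.
\end{theorem}

\begin{proof}
$\mathrm{(i)}\Rightarrow\mathrm{(vi)}$: By Theorems~\ref{thm:regular} and~\ref{thm:Stone}, conditions \eqref{eq:P}, \eqref{eq:Reg} and \eqref{eq:St} hold. So $C$ is an equivalence, and the open sets are the unions of its classes. Then $\cl x=C(x)$ for all $x\in V$. By \eqref{eq:special}, $(x,y)\in E$ means $\cl x=\cl y$. Hence $C=E$.

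\imp{vi}{iii} For $X\subseteq V$, the sets $\inter X$ and $\cl X$ are now the lower and upper $E$-approximations of $X$. This gives the isomorphism in the last assertion. The pair $\rho(X)$ records for each $E$-class whether $X$ contains none, a nonempty proper part, or all of it. These choices are independent, and the middle one is available exactly for the classes with more than one element. We obtain (iii), as in \cite{GW}.

\imp{iii}{ii} The chains $\mathbf 2$ and $\mathbf 3$ are regular double Stone algebras, and this property is preserved by direct products.

\imp{ii}{i} Lemma~\ref{lem:regular}(ii), applied to $L=\RS$, gives $\RS=\DM$.

\smallskip
It remains to connect (iv) and (v) with (vi). Let $x\in V$. The set $\{x\}^\UP$ is not covered by the other members of the family in (iv) if and only if some $w\in\{x\}^\UP$ lies in none of them. This says that $x\in R(w)\subseteq E(x)$. As $R(w)$ is a union of $E$-classes, the latter is equivalent to $R(w)=E(x)$. Such a $w$ exists if and only if $E(x)$ is open. Since all open sets are unions of $E$-classes, (iv), (v) and (vi) are equivalent.
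\end{proof}

For reflexive $R$ we have $V=U^\UP=U$, and (iv) is the definition of a clinker equivalence. Since $\mathbf 2^J\times\mathbf 3^K$ is completely distributive and spatial, we obtain the following strengthening of \cite[Theorem~6.3 and Proposition~6.9]{JR26}.

\begin{corollary}
Let $R$ be a reflexive relation on $U$. The following are equivalent:
\begin{enumerate}
\item $\DM$ is a regular double Stone algebra;
\item $\RS$ is a regular double Stone algebra;
\item $R$ is a clinker equivalence.
\end{enumerate}
In this case $\RS=\DM$, and this lattice is completely distributive and spatial.
\end{corollary}

\begin{example}
Let $U=\{1,2,3,4\}$ with $R(1)=\{1,2\}$, $R(2)=R(3)=U$ and $R(4)=\{3,4\}$. The $E$-classes are $R(1)$ and $R(4)$. By Theorem~\ref{thm:main}, $R$ is a clinker equivalence and $\RS\cong\mathbf 3\times\mathbf 3$. Since $(2,3)$ and $(3,2)$ are both in $R$, a clinker equivalence may link two classes in both directions. The informal description in \cite[Example~6.8]{JR26} has to be relaxed on this point.
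\end{example}

\section{G\"odel algebra}\label{sec:Goedel}

A \emph{G\"odel algebra} is a Heyting algebra satisfying $(a\to b)\vee(b\to a)=1$; see A.~Horn \cite{Horn}. Every product of bounded chains is a G\"odel algebra. Taking $b=a^*$ shows that every G\"odel algebra is a Stone algebra. In this section we extend Theorem~\ref{thm:main} from $\mathbf 2$ and $\mathbf 3$ to chains of any length, by means of the following condition.
\begin{equation}\tag{Ch}\label{eq:Ch}
\begin{minipage}[c]{0.85\textwidth}
There is a partition $\mathcal P$ of $V$ such that for every $W\in\mathcal P$, the sets $R(w)\cap W$, $w\in U$, are open and form a chain under inclusion.
\end{minipage}
\end{equation}
For a block $W$, we write $L_W:=\{(G,F)\in\DM\mid F\subseteq W\}$.

\begin{theorem}\label{thm:Goedel}
Let $R$ be a binary relation on $U$. The following are equivalent:
\begin{enumerate}
\item $\DM$ is a G\"odel algebra;
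\item $\RS$ is isomorphic to a direct product of complete chains;
\item condition \eqref{eq:Ch} holds.
\end{enumerate}
If $\mathcal P$ is as in \eqref{eq:Ch}, then $\RS=\DM\cong\prod_{W\in\mathcal P}L_W$, and each $L_W$ is a chain. If $W$ has a finite number $k$ of nonempty open subsets, then $|L_W|=2k$ when $W\cap I\neq\emptyset$, and $|L_W|=2k+1$ otherwise.
\end{theorem}

\begin{proof}
Suppose first that $\mathcal P$ is any partition of $V$ such that $G\cap W$ is open for all $G\in\Op$ and $W\in\mathcal P$. Then the blocks are open and closed. A subset of $V$ is open if and only if its intersections with all blocks are open, and the same holds for closed sets. By Proposition~\ref{prop:DM}, intersecting both coordinates with the blocks gives an isomorphism
\begin{equation}\label{eq:product}
\DM\cong\prod_{W\in\mathcal P}L_W.
\end{equation}
Each $L_W$ is a complete lattice, and it is self-dual by $(G,F)\mapsto(W\setminus F,W\setminus G)$.

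\imp{i}{iii} By Theorem~\ref{thm:Stone}, the $C$-classes form a partition $\mathcal P$ of $V$ into open sets. Applying \eqref{eq:D} to $G\subseteq W\cup(V\setminus W)$ shows that $G\cap W$ is open for all $G\in\Op$ and $W\in\mathcal P$. So \eqref{eq:product} holds, and each factor $L_W$ is a G\"odel algebra. As $W$ is a $C$-class, any two nonempty closed subsets of $W$ intersect. Hence two nonzero elements of $L_W$ have a nonzero meet. By self-duality, $a\vee b=1$ in $L_W$ implies $a=1$ or $b=1$. The identity $(a\to b)\vee(b\to a)=1$ now shows that $L_W$ is a chain. It contains $\rho(F)$ for each closed $F\subseteq W$. So the closed subsets of $W$ form a chain, and hence so do the open ones.

\imp{iii}{ii} For $G\in\Op$, the set $G\cap W$ is a union of sets $R(w)\cap W$. So it is open, and \eqref{eq:product} holds. The open subsets of $W$ are unions of members of one chain, so they form a chain. If $(G,F)\in L_W$, then $G$ and $W\setminus F$ are disjoint members of this chain, and one of them is empty. Thus $L_W$ is included in the chain
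\begin{equation}\label{eq:chain}
\{(\emptyset,F)\mid F\in\Cl,\ F\subseteq W\}\cup\{(G,W)\mid G\in\Op,\ G\subseteq W\}.
\end{equation}
Therefore $\DM$ is a product of complete chains, and in particular it is distributive.

To prove $\RS=\DM$, let $K\subseteq\Omega$ be nonempty and open. For $x\in K$, let $W$ be the block of $x$ and put $B_x:=(K\cap W)\setminus\cl x$. This set is open by Lemma~\ref{lem:Omega}(ii). It is nonempty, since otherwise $\{x\}=(K\cap W)\setminus((\cl x)\setminus\{x\})$ would be open. If $G\subseteq K$ is open and $x\in G$, then $G\cap W\nsubseteq B_x$, so $B_x\subseteq G\cap W$. Hence $\{B_x\mid x\in K\}$ is a $\pi$-base of $K$. Now Lemma~\ref{lem:Hewitt} and Theorem~\ref{thm:criterion} apply.

\imp{ii}{i} Here $\RS$ is a complete G\"odel algebra, so it equals $\DM$.

\smallskip
Finally, let $W$ have $k$ nonempty open subsets. Then \eqref{eq:chain} has $2k+1$ elements. If $W\cap I=\emptyset$, all of them lie in $L_W$. If $z\in W\cap I$, then $z$ belongs to every nonempty open subset of $W$. So $W\cap I=\{z\}$, and $z$ lies in no proper closed subset of $W$. In this case exactly one pair, $(\emptyset,W)$, is missing from $L_W$.
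\end{proof}

For $n\geq2$, the \emph{$n$-valued G\"odel algebras} are the members of the variety of Heyting algebras generated by the $n$-element chain.

\begin{corollary}\label{cor:n}
Let $R$ be a binary relation on $U$ and $n\geq 2$. Then $\DM$ is an $n$-valued G\"odel algebra if and only if \eqref{eq:Ch} holds with a partition in which every block meeting $I$ has at most $n/2$ nonempty open subsets, and every other block has at most $(n-1)/2$.
\end{corollary}

\begin{proof}
A product belongs to a variety exactly when all its factors do. A nontrivial chain with at most $n$ elements is a subalgebra of the $n$-element chain. A longer chain violates the identity $\bigvee_{0\leq i<j\leq n}(a_i\leftrightarrow a_j)=1$, which holds in the $n$-element chain. If $W$ has infinitely many open subsets, then $L_W$ is infinite. The claim now follows from Theorem~\ref{thm:Goedel}.
\end{proof}

For $n=3$ the condition says that the open sets are exactly the unions of the blocks of a partition. This is the situation of Theorem~\ref{thm:main}, so among reflexive relations the case $n=3$ gives precisely the clinker equivalences.

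\section*{Concluding remarks and future work}

Three first-order conditions on $R$, namely \eqref{eq:P}, \eqref{eq:Reg} and \eqref{eq:St}, govern pseudocomplementation, regularity and the Stone identity in $\DM$. Their conjunction leaves only the rough set lattices of equivalences. By Theorem~\ref{thm:reflexive}, any result on a distributive completion induced by a reflexive relation is a result on $\RS$ itself. This applies, for instance, to the Nelson algebras of \cite{JR25}.

Distributivity of $\wp(U)^\UP$ remains a separate requirement in Theorem~\ref{thm:Stone}(ii), and we have not reduced it to a first-order condition on $R$. It would also be of interest to describe the non-distributive lattices $\wp(U)^\UP$ that force $\RS=\DM$ for reflexive relations.

\end{document}
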